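# Exact fused partial Gromov–Wasserstein barycenters cannot always be both metric and of polynomial size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SpaOT framework summarizes tissue samples by a fused partial Gromov–Wasserstein (FPGW) barycenter whose number of cells is chosen in advance. We ask how many cells an exactly optimal barycenter needs, for the square loss and $K$ Euclidean samples of at most $n$ cells each. For balanced transport, $Kn$ cells suffice and the barycenter satisfies the triangle inequality. Partial matching destroys both properties. If any structure matrix is allowed, we prove that $K^2n$ cells suffice and that this order is necessary when $n\ge K/3$. If the barycenter must be a metric space, no polynomial bound holds. There are $K$ equally weighted samples, each with at most nine cells on a line, for which every metric barycenter has more than $2^{\lfloor K^{1/3}\rfloor}$ cells. With unequal weights, the exponent improves to order $\sqrt K$. The lower bounds are worst-case constructions in which we choose the cell masses, features and trade-off parameters.

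## MAIN

Wang et al.¹ compare spatial omics samples with the FPGW discrepancy², which may leave mass unmatched, and use its barycenters as prototypes of regions, patients and disease subtypes. They describe the barycenter as a metric-measure space (mm-space). Their Eq. (19) and Algorithm 3, following Peyré, Cuturi and Solomon³, prescribe its cell masses and optimize over all structure matrices. This raises two questions: how many cells are enough, and does it matter whether the structure matrix is a metric?

The closest earlier results give linear bounds. For samples with $n_1,\dots,n_K$ points, Anderes, Borgwardt and Miller⁴ proved that some Wasserstein barycenter has at most $\sum_k n_k-K+1$ points. Heinemann, Klatt and Munk⁵ obtained $\sum_k n_k$ for partial transport with a linear cost. For balanced Gromov–Wasserstein transport with the square loss, Beier, Beinert and Steidl⁶ showed that barycenter distances are averages of sample distances, and that the multi-marginal objective is concave for Euclidean samples. Its minimum is therefore attained at a vertex, so $\sum_k n_k-K+1$ points again suffice, with or without a feature term. Related concavity arguments appear in refs. 7 and 8.

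Thus partial matching and structural matching each admit linear barycenters. We show that their combination does not. To our knowledge, neither a polynomial upper bound nor a superlinear lower bound was known for FPGW barycenters of Euclidean samples with the square loss.

## RESULTS

### Overview of the two barycenter problems

We let the number and masses of the barycenter cells vary. An *unconstrained barycenter* minimizes the FPGW objective over all structure matrices. A *metric barycenter* minimizes it over matrices that satisfy the triangle inequality.

The two differ because the best unconstrained distance between two cells is an average over only those samples in which both are matched. The three sides of a triangle can thus be averages over different samples. Missing values have a similar effect on similarity matrices⁹.

**Table 1 | Cells needed by an exact barycenter of $K$ Euclidean samples with at most $n$ cells, for the square loss.**

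| Barycenter | Sufficient | Necessary in the worst case |
|---|---|---|
| Balanced⁶ | $Kn$ | |
| FPGW, unconstrained | $K^2n$ | $(\lfloor K/3\rfloor-1)^2(n-1)$, for $K\ge9$, $n\ge K/3$ |
| FPGW, metric, equal weights | $(n+1)^K$ | more than $2^{\lfloor K^{1/3}\rfloor}$, for $K\ge27$, $n\ge9$ |
| FPGW, metric, arbitrary weights | $(n+1)^K$ | more than $2^{\lfloor\sqrt{K/2}\rfloor}$, for $K\ge18$, $n\ge5$ |

### Unconstrained barycenters can need order $K^2n$ cells, and never more

After the structure matrix is optimized out, the objective has a denominator that depends on which samples two cells share. There are exponentially many sharing patterns, and the objective is no longer concave. We restrict one perturbation to each sample in turn. A weighted sum of the $K$ resulting second derivatives cancels the denominator, which shows that one restriction is a concave direction (Theorem 1). A three-way array of cells shows that the extra factor $K$ is unavoidable for $n\ge K/3$ (Theorem 2).

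### The triangle inequality can force superpolynomially many cells

Our main example has one heavy cell and $2^r$ possible light cells (Theorem 3). Some samples record distances from the heavy cell. Through the triangle inequality, these force the light cells at least as far apart as the points of a finite Cantor set. The samples that match two light cells report much smaller distances between them. The cost of this disagreement is smallest only when mass is spread over all $2^r$ light cells.

The large prototype in the example lies on a line, and it beats every smaller metric space. The lower bound therefore also holds if prototypes are required to be planar or Euclidean.

## DISCUSSION

The two readings of the SpaOT barycenter lead to different problems. On the samples of Theorem 3, the unconstrained optimum is attained with at most $9K^2$ cells, whereas the metric optimum needs superpolynomially many. For large $K$, this small unconstrained optimum must therefore violate the triangle inequality. Enforcing that inequality in Algorithm 3 of ref. 1 cannot give an algorithm that is always exact and has output of polynomial size.

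The results have three limitations. First, they concern exact optimality. The gaps in our examples are very small, and we prove no lower bound for approximate barycenters. Second, the examples use nonuniform cell masses and one feature dimension per input cell, so they say nothing about typical tissues. Finally, the bounds for metric barycenters do not match. For bounded $n$ and arbitrary weights, the worst-case size lies between $2^{\Omega(\sqrt K)}$ and $2^{O(K)}$.

## METHODS

### Modeling samples and barycenters

Sample $k\in[K]$ has $n_k$ cells, with masses $p^k_j>0$, feature vectors $x^k_j$ and distances $d_k(j,j')$. It is *Euclidean* if $d_k$ is the distance between positions in some Euclidean space. The weights $\beta_k>0$ sum to one, and $|\cdot|$ denotes total mass.

A *candidate* with $N$ cells consists of masses $p\in\mathbb R_+^N$, features $x_i$, a matrix $C\in\mathbb R^{N\times N}$, and nonnegative plans $\gamma^k$ with row sums at most $p$ and column sums at most $p^k$. Its objective¹ is $\mathcal J=\omega_1\mathcal F+\omega_2\mathcal S+\lambda\mathcal P$, where $\omega_1,\omega_2,\lambda>0$, $\omega_1+\omega_2=1$, and

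$$
\begin{aligned}
\mathcal F&=\sum_k\beta_k\sum_{i,j}\gamma^k_{ij}\|x_i-x^k_j\|^2,\\
\mathcal S&=\sum_k\beta_k\sum_{i,j,i',j'}\gamma^k_{ij}\gamma^k_{i'j'}\big(C_{ii'}-d_k(j,j')\big)^2,\\
\mathcal P&=|p|^2+\sum_k\beta_k\big(|p^k|^2-2|\gamma^k|^2\big).
\end{aligned}
$$

The candidate is *metric* if $C$ is symmetric, has zero diagonal and satisfies the triangle inequality. We allow distinct cells at distance zero, which only strengthens the lower bounds. Unconstrained barycenters minimize $\mathcal J$ over all candidates, and metric barycenters minimize it over metric candidates.

### From transport plans to types

We use a multi-marginal description⁶ with a dummy symbol for unmatched mass⁵. A *type* $a=(a_1,\dots,a_K)$ selects from each sample either a cell or the symbol $*$. Let $I(a)=\{k:a_k\ne*\}$, and call $a$ *empty* if $I(a)$ is empty. Its feature cost is

$$f(a)=\min_x\sum_{k\in I(a)}\beta_k\|x-x^k_{a_k}\|^2.$$

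For a nonempty type, the unique minimizer is the weighted mean $\bar x(a)$. For two types, define

$$w(a,b)=\sum\beta_k,\qquad u(a,b)=\sum\beta_kd_k(a_k,b_k),\qquad z(a,b)=\sum\beta_kd_k(a_k,b_k)^2,$$

with sums over $k\in I(a)\cap I(b)$. Put $m=u/w$ and $Q=z-u^2/w$ entrywise, with $0/0=0$.

Let $\pi$ be a measure on types that gives each sample cell at most its mass, and let $C$ be a matrix on the support of $\pi$. They define a candidate $(\pi,C)$ with one cell per type. Cell $a$ has mass $\pi(a)$ and feature $\bar x(a)$, and is matched to $a_k$ for each $k\in I(a)$. Its feature term is $\sum_a\pi(a)f(a)$, and its structure term is

$$\mathcal S(\pi,C)=\sum_{a,b}\pi(a)\pi(b)\big[wC^2-2uC+z\big](a,b)=\sum_{a,b}\pi(a)\pi(b)\big[w(C-m)^2+Q\big](a,b).\tag{1}$$

**Proposition 1 (Reduction to types).** For every candidate with $N$ cells, there is a candidate $(\pi,\tilde C)$ with the same total mass, the same matched mass at every sample cell, and no larger $\mathcal F$ or $\mathcal S$. It is metric if the original is. If $\mathcal F$ is unchanged, $\pi$ gives no mass to the empty type, and the sample features are linearly independent, then $\pi$ is supported on at most $N$ types.

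Both kinds of barycenter therefore exist and can be taken to have at most $\prod_k(n_k+1)$ cells. Proofs are in **Supplementary Note A**.

### Constructing samples from designs

A *design* starts from a finite set $\Omega$ of labels and a strictly positive probability measure $\nu^\circ$ on it. Each sample is a family of disjoint nonempty subsets of $\Omega$. These subsets are its cells, and their masses are given by $\nu^\circ$. Each cell has a position on the line, and positions may coincide for now. A sample is *complete* if its cells cover $\Omega$. We require the following.

- **(D1)** The complete samples have total weight greater than $1/2$, and any two labels lie in different cells of some complete sample.
- **(D2)** The set covered by each incomplete sample is a union of cells of some complete sample.
- **(D3)** If a type selects a cell from every complete sample, and all its cells pairwise intersect, then its cells have a common label.

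We identify a label with the type formed by the cells containing it. Let $\mathcal N$ be the set of probability measures on $\Omega$ that give every cell the same mass as $\nu^\circ$.

**Proposition 2 (Realization of a design).** Consider either the class of all candidates or the class of metric candidates. Let $C^\circ$ be a matrix on $\Omega$. Suppose that

$$\mathcal S(\nu,C)>\mathcal S(\nu^\circ,C^\circ)\tag{2}$$

for every candidate $(\nu,C)$ in the class such that $\nu\in\mathcal N$ vanishes at some label. Then there are features, parameters $\omega_1,\omega_2,\lambda$, and small displacements making the positions within each sample distinct, for which $(\nu^\circ,C^\circ)$ has a smaller objective than every candidate in the class with fewer than $|\Omega|$ cells.

The proof is in **Supplementary Note B**.

### Size of unconstrained barycenters

**Theorem 1 (Upper bound).** For Euclidean samples, every candidate can be replaced by one with at most $K\sum_kn_k$ cells and no larger objective. In particular, some unconstrained barycenter has at most this many cells.

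**Theorem 2 (Matching lower bound).** Let $K\ge9$ and $n\ge K/3$. There are $K$ equally weighted samples, each with at most $n$ distinct cells on a line, and parameters $\omega_1,\omega_2,\lambda$, for which every unconstrained barycenter has at least $(\lfloor K/3\rfloor-1)^2(n-1)$ cells.

The proofs are in **Supplementary Notes C and D**.

### Size of metric barycenters

**Theorem 3 (Superpolynomial lower bound).** Let $r\ge3$ be an integer.

**(a)** For every $K\ge r^3$, there are $K$ equally weighted samples, each with at most nine distinct cells on a line, and parameters $\omega_1,\omega_2,\lambda$, with the following property. A candidate formed by $2^r+1$ distinct points on a line has a smaller objective than every metric candidate with at most $2^r$ cells. In particular, every metric barycenter has more than $2^r$ cells.

**(b)** With suitable unequal weights, the same holds for every $K\ge2r^2$, with at most five cells per sample.

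The proof is in **Supplementary Note E**.

## REFERENCES

1. Wang, S. *et al.* Semi-metric optimal transport enables robust spatial multi-omics integration. Preprint, doi:10.21203/rs.3.rs-10505162/v1 (2026).
2. Bai, Y. *et al.* Fused partial Gromov–Wasserstein for structured objects. arXiv:2502.09934.
3. Peyré, G., Cuturi, M. & Solomon, J. Gromov–Wasserstein averaging of kernel and distance matrices. *ICML*, 2664–2672 (2016).
4. Anderes, E., Borgwardt, S. & Miller, J. Discrete Wasserstein barycenters: optimal transport for discrete data. arXiv:1507.07218, Theorem 2.
5. Heinemann, F., Klatt, M. & Munk, A. Kantorovich–Rubinstein distance and barycenter for finitely supported measures: foundations and algorithms. arXiv:2112.03581, Theorem 2.5.
6. Beier, F., Beinert, R. & Steidl, G. Multi-marginal Gromov–Wasserstein transport and barycenters. arXiv:2205.06725, Proposition 4.2 and Theorem 5.1.
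7. Maron, H. & Lipman, Y. (Probably) concave graph matching. *NeurIPS* (2018).
8. Vayer, T. On sparsity, extremal structure, and monotonicity properties of Wasserstein and Gromov–Wasserstein optimal transport plans. arXiv:2602.16265.
9. Gower, J. C. A general coefficient of similarity and some of its properties. *Biometrics* **27**, 857–871 (1971).
10. Schoenberg, I. J. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* **44**, 522–536 (1938).
11. Graham, R. L. & Pollak, H. O. On the addressing problem for loop switching. *Bell Syst. Tech. J.* **50**, 2495–2519 (1971).
12. Székely, G. J. & Rizzo, M. L. Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference* **143**, 1249–1272 (2013).

## SUPPLEMENTARY NOTES

### A. Proof of Proposition 1

Discard cells of zero mass. Put $P_k(j\mid i)=\gamma^k_{ij}/p_i$, and give the remaining probability to $*$. Define

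$$\rho(i,a)=p_i\prod_kP_k(a_k\mid i),\qquad\pi(a)=\sum_i\rho(i,a).$$

Then $|\pi|=|p|$ and $\sum_{a:a_k=j}\rho(i,a)=\gamma^k_{ij}$, so the matched masses are preserved. Moreover,

$$\mathcal F=\sum_{i,a}\rho(i,a)\sum_{k\in I(a)}\beta_k\|x_i-x^k_{a_k}\|^2\ \ge\ \sum_a\pi(a)f(a).$$

Equality forces $x_i=\bar x(a)$ whenever $\rho(i,a)>0$ and $a$ is nonempty. If the sample features are linearly independent, distinct nonempty types have distinct means. Each cell then carries at most one nonempty type, which proves the last assertion.

Similarly,

$$\mathcal S=\sum_{i,a,i',b}\rho(i,a)\rho(i',b)\sum_{k\in I(a)\cap I(b)}\beta_k\big(C_{ii'}-d_k(a_k,b_k)\big)^2.$$

Independently for each $a$ in the support of $\pi$, draw a cell $i(a)$ with law $\rho(\cdot,a)/\pi(a)$. Set $\tilde C(a,b)=C_{i(a)i(b)}$ for $a\ne b$, and $\tilde C(a,a)=0$. This matrix is metric if $C$ is. The terms with $a\ne b$ are preserved in expectation, and those with $a=b$ become zero. Some draw therefore has $\mathcal S(\pi,\tilde C)\le\mathcal S$. ∎

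**Compactness.** Fix $\Delta$ larger than all sample distances. We may lower $p_i$ to $\max_k\sum_j\gamma^k_{ij}$, project $x_i$ onto the convex hull of the sample features, and clip the entries of $C$ to $[0,\Delta]$. These operations increase none of $\mathcal F,\mathcal S,\mathcal P$, and they keep metric candidates metric. When the number of cells is bounded, it thus suffices to consider a compact set of candidates. Since there are $\prod_k(n_k+1)$ types, both kinds of barycenter exist.

### B. Proof of Proposition 2

Let $(\mathcal P^\circ,\mathcal F^\circ,\mathcal S^\circ)$ be the three terms of $(\nu^\circ,C^\circ)$. We first show that every candidate in the class with fewer than $|\Omega|$ cells has a lexicographically larger triple.

**Mass term.** Let $B>1/2$ be the total weight of the complete samples, each of which has mass one. We have $\mathcal P^\circ=1-\sum_k\beta_k|p^k|^2$ and $|\gamma^k|\le\min(|p|,|p^k|)$. Hence

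$$\mathcal P-\mathcal P^\circ=|p|^2-1+2\sum_k\beta_k\big(|p^k|^2-|\gamma^k|^2\big).$$

If $|p|<1$, this is at least $(2B-1)(1-|p|^2)>0$. Therefore $\mathcal P\ge\mathcal P^\circ$, with equality only if $|p|=1$ and all sample mass is matched.

Assume equality, and take $\pi$ from Proposition 1. Every type in its support selects a cell from every complete sample.

**Feature term.** Choose the features through their Gram matrix. A cell of sample $k$ has squared norm $1/\beta_k$. Two distinct cells have inner product $-\theta$ if they are disjoint subsets of $\Omega$, and $0$ otherwise. For small $\theta>0$ this matrix is positive definite, so it defines linearly independent features. Expanding the weighted variance gives

$$f(a)=|I(a)|-1+\frac{2\theta}{w(a,a)}\sum_{\substack{k<l\ \text{in}\ I(a)\\ a_k\cap a_l=\emptyset}}\beta_k\beta_l.$$

Since all sample mass is matched, $\sum_a\pi(a)(|I(a)|-1)=\sum_k|p^k|-1=\mathcal F^\circ$. Thus $\mathcal F\ge\mathcal F^\circ$.

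Assume equality again. Then the cells of each type $a$ in the support pairwise intersect, and by Proposition 1 there are fewer than $|\Omega|$ such types. By (D3) and (D1), the cells of $a$ have a unique common label $y(a)$.

We claim that $a$ is the full type of $y(a)$. For an incomplete sample $k$, the event $\{a_k\ne*\}$ is contained in the event that sample $k$ covers $y(a)$. The first event has $\pi$-mass $|p^k|$. By (D2), so does the second. They therefore agree on the support, which proves the claim.

**Structure term.** We have shown that $\pi$ belongs to $\mathcal N$ and vanishes at some label. Proposition 1 and (2) give $\mathcal S>\mathcal S^\circ$.

**Choice of parameters.** Work on the compact set from Note A. On its compact subset $\{\mathcal P=\mathcal P^\circ,\ \mathcal S\le\mathcal S^\circ\}$ we have $\mathcal F>\mathcal F^\circ$. For large $L$, the function

$$G=L(\mathcal F-\mathcal F^\circ)+\mathcal S-\mathcal S^\circ$$

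is therefore positive on $\{\mathcal P=\mathcal P^\circ\}$. On the compact set $\{G\le0\}$ we then have $\mathcal P>\mathcal P^\circ$. Hence $G+L'(\mathcal P-\mathcal P^\circ)$ is positive everywhere for large $L'$.

Take $(\omega_1,\omega_2,\lambda)=(L,1,L')/(L+1)$. The gap in $\mathcal J$ has a positive minimum, so it survives sufficiently small displacements of the sample cells. ∎

### C. Proof of Theorem 1

By Proposition 1 and (1), we may start from a candidate $(\pi,m)$, whose structure term is $\pi^\top Q\pi$. Delete the empty type, which can only lower $\mathcal J$. Suppose the support still has more than $K\sum_ln_l$ types. Then it carries a nonzero signed measure $v$ satisfying the $K\sum_ln_l$ equations

$$\sum_{a:\ a_k\ne*,\ a_l=j}v(a)=0\qquad(k,l\in[K],\ j\in[n_l]).\tag{3}$$

Let $v^k$ be the restriction of $v$ to $\{a:a_k\ne*\}$. By (3), $v^k$ gives mass zero to every cell of every sample. In particular, its total mass is zero and $(v^k)^\top zv^k=0$. Since $w(a,b)=\sum_k\beta_k\mathbf 1[a_k\ne*]\mathbf 1[b_k\ne*]$,

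$$\sum_k\beta_k(v^k)^\top Qv^k=-\sum_{a,b}v(a)v(b)\,w(a,b)\frac{u(a,b)^2}{w(a,b)}=-\sum_{a,b}v(a)v(b)\,u(a,b)^2.\tag{4}$$

By Schoenberg's theorem¹⁰, the square root of a Euclidean distance is again Euclidean. Thus $d_k(i,i')=\|\zeta^k_i-\zeta^k_{i'}\|^2$ for some vectors $\zeta^k_i$. Put $V^{kl}_{ij}=v\{a:a_k=i,\ a_l=j\}$. By (3), each matrix $V^{kl}$ has zero row and column sums. Hence

$$
\begin{aligned}
\sum_{a,b}v(a)v(b)u(a,b)^2&=\sum_{k,l}\beta_k\beta_l\sum_{i,j,i',j'}V^{kl}_{ij}V^{kl}_{i'j'}d_k(i,i')d_l(j,j')\\
&=4\sum_{k,l}\beta_k\beta_l\Big\|\sum_{i,j}V^{kl}_{ij}\,\zeta^k_i\otimes\zeta^l_j\Big\|^2\ge0.
\end{aligned}
$$

The $v^k$ are not all zero, so (4) yields a nonzero $v^k$ with $(v^k)^\top Qv^k\le0$.

Along $\pi+sv^k$, the total and matched masses are constant, the feature term is affine, and the structure term is concave. Since $v^k$ takes both signs, the feasible values of $s$ form a compact interval. At one of its endpoints, the objective is no larger and the support is strictly smaller. Repeating this step proves the theorem. ∎

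### D. Proof of Theorem 2

Put $\kappa=\lfloor K/3\rfloor-1$. Let $\nu^\circ$ be uniform on the labels $(g,h,j)\in[\kappa]\times[\kappa]\times[n-1]$. Use the following samples.

- Three complete samples partition the labels by $g$, by $h$ and by $j$.
- For each $h_0$, a complete sample partitions $\{h=h_0\}$ by $j$, and has one more cell for all other labels.
- For each $g_0$, a complete sample partitions $\{g=g_0\}$ by $h$, and has one more cell for all other labels.
- For each $g_0$, an incomplete sample partitions $\{g=g_0\}$ by $j$.

Add complete one-cell samples to reach $K$ samples. Each sample has at most $n$ cells, and $K_0=K-\kappa$ samples are complete. In the partition by $h$, place cell $h$ at position $h$, and do likewise for $j$. Place all other cells at $0$.

Conditions (D1) and (D2) are immediate. For (D3), the first three samples determine a label, and any cell that meets all three selected cells contains this label.

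Two labels share $K_0+\mathbf 1[g=g']$ samples, so

$$KQ=(h-h')^2+(j-j')^2-\big(|h-h'|+|j-j'|\big)^2\Big(\frac1{K_0}-\frac{\mathbf 1[g=g']}{K_0(K_0+1)}\Big).$$

Write $\nu\in\mathcal N$ as $\nu^\circ+v$. All three two-coordinate marginals of $v$ vanish. So $v$ annihilates, from either side, every term of the expanded formula except a positive multiple of

$$T=\mathbf 1[g=g']\,|h-h'|\,|j-j'|.$$

The vector $T\nu^\circ$ depends only on $(h,j)$, so $v^\top T\nu^\circ=0$. Using $|h-h'|=\sum_s(\mathbf 1[h\le s]-\mathbf 1[h'\le s])^2$ and the vanishing marginals, we get

$$v^\top Tv=4\sum_{g,s,s'}\Big(\sum_{h\le s,\ j\le s'}v(g,h,j)\Big)^2.$$

This is positive unless $v=0$. Thus $\nu^\circ$ is the unique minimizer of $\nu^\top Q\nu$ on $\mathcal N$. By (1), condition (2) holds for all candidates with $C^\circ=m$. Proposition 2 gives the bound $\kappa^2(n-1)$. ∎

### E. Proof of Theorem 3

For a function $\varphi$ on the cube $\{\pm1\}^r$ and $U\subseteq[r]$, write $\hat\varphi(U)=\sum_\sigma\varphi(\sigma)\prod_{i\in U}\sigma_i$. Let $\mu^\circ$ be the uniform probability measure on the cube. For $0<\varepsilon\le1/3$, define

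$$\xi(\sigma)=\sum_{i=1}^r\varepsilon^i\sigma_i,\qquad H(\sigma,\sigma')=\sum_{i<j}(1-\sigma_i\sigma_i')(1-\sigma_j\sigma_j').$$

The map $\xi$ is strictly increasing in the lexicographic order.

**Lemma (An energy with a uniform minimizer).** If $\varepsilon$ is small enough in terms of $r$, then $\mu^\circ$ is the unique minimizer of

$$W(\mu)=-\sum_{\sigma,\sigma'}\mu(\sigma)\mu(\sigma')H(\sigma,\sigma')\,|\xi(\sigma)-\xi(\sigma')|$$

among probability measures with $\hat\mu(U)=0$ for $1\le|U|\le2$.

*Proof.* For $\varphi$ with zero sum, we use the classical energy identity¹²

$$\mathcal E(\varphi):=-\sum_{\sigma,\sigma'}\varphi(\sigma)\varphi(\sigma')|\xi(\sigma)-\xi(\sigma')|=2\int_{\mathbb R}\Big(\sum_{\xi(\sigma)\le s}\varphi(\sigma)\Big)^2ds.$$

Say that a gap between consecutive values of $\xi$ has level $b$ if its endpoints first differ in coordinate $b$. Its length is $2\varepsilon^b-2\sum_{i>b}\varepsilon^i$, which lies in $[\varepsilon^b,2\varepsilon^b]$.

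Consider the partial sums of $\varphi$ at the $2^b-1$ gaps of level at most $b$. They determine, and are determined by, the marginal of $\varphi$ on the first $b$ coordinates. They are thus an invertible linear function of $(\hat\varphi(U))_{\emptyset\ne U\subseteq[b]}$, and this function does not depend on $\varepsilon$. Their sum of squares is therefore comparable to $\sum_{U\subseteq[b]}\hat\varphi(U)^2$. Multiplying by $\varepsilon^b$ and summing over $b$ gives

$$A^{-1}\sum_{U\ne\emptyset}\varepsilon^{\max U}\hat\varphi(U)^2\ \le\ \mathcal E(\varphi)\ \le\ A\sum_{U\ne\emptyset}\varepsilon^{\max U}\hat\varphi(U)^2,\tag{5}$$

where $A$ depends only on $r$.

Now write $\mu=\mu^\circ+v$, so that $\hat v(U)=0$ for $|U|\le2$. If $\sigma'$ is obtained from $\sigma$ by flipping a nonempty set $D$ of coordinates, then $H(\sigma,\sigma')$ depends only on $D$, and

$$|\xi(\sigma)-\xi(\sigma')|=2\sigma_{\min D}\sum_{i\in D}\varepsilon^i\sigma_i.$$

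This has degree at most two in $\sigma$. Summing over $D$ shows that the cross term between $\mu^\circ$ and $v$ vanishes. Expanding $H$, we obtain

$$W(\mu)-W(\mu^\circ)=\sum_{i<j}\big[\mathcal E(v)-\mathcal E(\sigma_iv)-\mathcal E(\sigma_jv)+\mathcal E(\sigma_i\sigma_jv)\big].\tag{6}$$

All functions in (6) have zero sum, so (5) applies to them.

For $|U|\ge3$, let $\ell(U)$ be the third largest element of $U$, and put $R=\sum_{|U|\ge3}\varepsilon^{\ell(U)}\hat v(U)^2$. Multiplication by $\sigma_i$ moves the coefficient at $U$ to $U\triangle\{i\}$, whose maximum is at least $\ell(U)+1$. Hence $\mathcal E(\sigma_iv)\le A\varepsilon R$ for every $i$.

If $i,j$ are the two largest elements of $U$, multiplication by $\sigma_i\sigma_j$ moves that coefficient to a set with maximum $\ell(U)$. Hence $\sum_{i<j}\mathcal E(\sigma_i\sigma_jv)\ge R/A$.

The right side of (6) is therefore at least $(A^{-1}-r^2A\varepsilon)R$. This is positive when $v\ne0$ and $\varepsilon<(rA)^{-2}$. ∎

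Fix such an $\varepsilon$. We prove part (a) first.

**The design.** Let $\Omega=\{o\}\cup\{\pm1\}^r$ and $\nu^\circ=(1-\eta)\delta_o+\eta\mu^\circ$. The constants $\alpha>0$ and $\eta\in(0,1/2]$ are chosen below. There are three kinds of samples.

1. For each three-element set $T\subseteq[r]$, a complete sample has the cell $\{o\}$ and eight cells recording $(\sigma_i)_{i\in T}$. All nine are placed at $0$.
2. For each $i$ and $s=\pm1$, a sample has the cell $\{o\}$ at $0$ and the cell $\{\sigma_i=s\}$ at $(2+s)\varepsilon^i$.
3. For each $i<j$ and $s=\pm1$, a sample has the cell $\{\sigma_i=1,\sigma_j=s\}$ at $0$ and the cell $\{\sigma_i=-1,\sigma_j=-s\}$ at $\alpha$.

Each two-cell sample acts like one coordinate of a Graham–Pollak address¹¹. Add complete one-cell samples to reach $K$ samples. Only $r^2+r<K/2$ samples are incomplete, and we write $K_0$ for the number of complete ones.

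Conditions (D1) and (D2) are immediate. For (D3), if a type selects $\{o\}$, then all its cells contain $o$. Otherwise, its cells of the first kind agree on shared coordinates and define a point $\sigma$. Every other selected cell constrains at most two coordinates, which lie in some $T$, so it contains $\sigma$.

The set $\mathcal N$ consists of the measures $(1-\eta)\delta_o+\eta\mu$ with $\mu$ in

$$\mathcal M=\{\text{probability measures }\mu:\ \hat\mu(U)=0\text{ for }1\le|U|\le3\}.$$

**Pairs containing $o$.** The labels $o$ and $\sigma$ share the complete samples and $r$ samples of the second kind. Thus $w(o,\sigma)=(K_0+r)/K\ge1/2$ is constant, and

$$t(\sigma):=m(o,\sigma)=\frac{2\sum_i\varepsilon^i+\xi(\sigma)}{K_0+r}.$$

These numbers are distinct and lie in $(0,1)$. The function $Q(o,\sigma)$ has degree at most two in $\sigma$, so its mean $q_0$ is the same for every $\mu\in\mathcal M$.

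Let $C^\circ$ be the metric obtained by placing $o$ at $0$ and each $\sigma$ at $t(\sigma)$. Take $\alpha=\min_{\sigma\ne\sigma'}|t(\sigma)-t(\sigma')|$.

**Pairs in the cube.** For labels $\sigma,\sigma'$,

$$Kw=K_0+\sum_i\frac{1+\sigma_i\sigma_i'}2+\sum_{i<j}\frac{1+\sigma_i\sigma_j\sigma_i'\sigma_j'}2,\qquad Ku=\frac\alpha4H,\qquad z=\alpha u.\tag{7}$$

Write $t=t(\sigma)$ and $t'=t(\sigma')$. Under $C^\circ$, these pairs contribute $\eta^2E(\mu)$ to (1), where

$$E(\mu)=\sum_{\sigma,\sigma'}\mu(\sigma)\mu(\sigma')\big[w(t-t')^2-2u|t-t'|+z\big].$$

Consider a multilinear monomial of $w(t-t')^2+z$. Either it has degree at most three in each of $\sigma$ and $\sigma'$, or it has degree four in one and exactly two in the other. In the first case, its mean is constant on $\mathcal M$. In the second case, its mean is zero.

Hence, on $\mathcal M$, the function $E$ is a constant plus a positive multiple of $W$. By the lemma and compactness, there is $c>0$, independent of $\eta$, such that

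$$E(\mu)\ge E(\mu^\circ)+c\quad\text{for every }\mu\in\mathcal M\text{ that vanishes somewhere}.\tag{8}$$

**Arbitrary metrics.** Let $\nu=(1-\eta)\delta_o+\eta\mu\in\mathcal N$, and let $C$ be any metric matrix on its support. Put $e(\sigma)=|C(o,\sigma)-t(\sigma)|$. The triangle inequality gives

$$C(\sigma,\sigma')\ge|t-t'|-e(\sigma)-e(\sigma').$$

We have $m(\sigma,\sigma')\le\alpha$ and $m(\sigma,\sigma)=0$. So $g=|t-t'|-m(\sigma,\sigma')$ lies in $[0,1]$. Using the tangent to the square function at $g$, together with $w\le1$,

$$w(C-m)^2\ \ge\ wg^2+2wg\,(C-|t-t'|)\ \ge\ wg^2-2e(\sigma)-2e(\sigma').$$

The quantity $wg^2+Q$ is the bracket in the definition of $E$. Substituting into (1), and using $2\eta(1-\eta)w(o,\sigma)\ge\eta/2$, we find

$$
\begin{aligned}
\mathcal S(\nu,C)&\ge2\eta(1-\eta)q_0+\eta^2E(\mu)+\sum_\sigma\mu(\sigma)\Big[\frac\eta2e(\sigma)^2-4\eta^2e(\sigma)\Big]\\
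&\ge2\eta(1-\eta)q_0+\eta^2\big(E(\mu)-8\eta\big).
\end{aligned}
$$

On the other hand, $\mathcal S(\nu^\circ,C^\circ)=2\eta(1-\eta)q_0+\eta^2E(\mu^\circ)$. Choose $\eta<c/8$. Then (8) gives condition (2) for metric candidates. Since $|\Omega|=2^r+1$, Proposition 2 proves part (a).

**Unequal weights.** For part (b), use two-element sets $T$ in the samples of the first kind. There are then $(3r^2+r)/2\le2r^2$ samples before padding, each with at most five cells. The set $\mathcal M$ is now defined by $\hat\mu(U)=0$ for $1\le|U|\le2$.

Give the complete samples total weight $K_0=r^3$, each sample of the second kind weight $1$, and each sample of the third kind weight $\tau\in(0,1]$. Divide all weights by their sum $Z$. In the samples of the third kind, replace the distance $\alpha$ by $\alpha/\tau$.

Conditions (D1)–(D3) hold as before. So do the formula for $t$, the constancy of $q_0$, and the bound $w(o,\sigma)\ge1/2$. In (7), $K$ becomes $Z$, the last sum in $Zw$ is multiplied by $\tau$, and $z=(\alpha/\tau)u$. In particular, $m(\sigma,\sigma')\le\alpha\binom r2/r^3\le\alpha$ still holds.

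Set aside the sum multiplied by $\tau$. Every remaining monomial of $w(t-t')^2+z$ has degree at most two in each variable, or degree three in one and exactly one in the other. Its mean is therefore constant on the new $\mathcal M$. Consequently,

$$Z\big(E(\mu)-E(\mu^\circ)\big)=\frac{\alpha}{2(K_0+r)}\big(W(\mu)-W(\mu^\circ)\big)+O(\tau)$$

uniformly on $\mathcal M$. The lemma gives (8) once $\tau$ is small enough. Fix this $\tau$, and complete the argument as in part (a). ∎
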